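# Optimal Exponents for Approximation to Functions and Nonlinear Operators by Affine Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n\ge2$ and $1<p<\infty$. We show that an integral operator on $L^p(R^n)$ with Schwartz kernel is approximated in operator norm by a combination of $N$ substitutions $u\mapsto u(Ax+b)$ with error $N^{-1/\max(p,p')+o(1)}$, and that no nonzero compact operator admits a better exponent. This gives, up to $o(1)$ in the exponent, the size of a network for a Schwartz target whose weights serve all suitably normalized activation functions at once. For a class of Lipschitz nonlinear integral operators on the unit ball of $L^{p_1}$ with values in $L^{p_2}$, $1<p_1,p_2<\infty$, the optimal exponent is $1/\max(2,p_1',p_2)$. With diagonal matrices the error does not tend to zero. The main tool is an $N$-point quadrature for smooth compactly supported densities on any connected Lie group with perfect Lie algebra. Its error is $N^{-1/2+o(1)}$ uniformly over all unitary representations.

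**Key Words:** Neural network, Nonlinear operator, Affine group, Quadrature, Expander graph

**AMS Subject Classification:** 41A25, 41A30, 22E30, 47H30

## 1 Introduction and Notations

Harasymiv [2] proved that the translates and diagonal dilates of any nonzero $g\in L^p(R^n)$, $1<p<\infty$, span a dense subspace; see [3] for $C(R^n)$ and [5] for a recent treatment. Jiang and Guo [1] showed that the translations and dilations can be chosen independently of the target in a compact set. Following Chen and Chen [4], they used this to approximate nonlinear operators on compact subsets of $L^p(R^n)$. Their weights depend on $g$, and their operator networks, like the later ones in [6, 7], are built from integrals.

Can the weights be independent of $g$ as well, can finitely many translations and dilations of the input replace the integrals, and how many are needed? These questions concern the approximation of operators by sums
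$$Su(x)=\sum_{i=1}^N c_i\,u(A_ix+b_i),\tag{1.1}$$
uniformly over the unit ball of $L^p$. With diagonal $A_i$ this is impossible for every nonzero compact operator (Theorem 4.3). For general matrices and $n\ge2$ we find the optimal exponent of convergence. Theorem 3.1 does this for linear operators with Schwartz kernels, and Theorem 4.2 for a class of nonlinear integral operators. The exponents do not depend on $n$.

Norm approximation by sums of group translations was studied by Chou, Lau and Rosenblatt [8]; see also [9]. For the Haar measure of $SO(3)$, Lubotzky, Phillips and Sarnak [10] obtained the optimal error $O(N^{-1/2})$. Jeronimo, Mittal, Roy and Wigderson [13], extending work of Ta-Shma [12], showed that an average of contractions whose norm is below 1 can be amplified to an average of $N$ products with norm $N^{-1/2+o(1)}$. For noncompact simple groups, Boutonnet, Ioana and Salehi Golsefidy [11, Remark 1.6] proved a restricted spectral gap with an unspecified power of $N$. On $SL_2(R)$, direct use of Hecke points gives the exponent $25/64$ by [15], and would give $1/2$ under the Ramanujan–Petersson conjecture.

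Theorem 2.1 gives every exponent below $1/2$, unconditionally, on every connected Lie group with perfect Lie algebra. We use the walk of [12, 13], but on a noncompact group the average to be approximated is neither small nor a projection. The new point is that the part of the walk which is not small is a smooth density, by which one can divide. To our knowledge the optimal exponents in Theorems 2.1, 3.1 and 4.2 are new in this generality.

All exponents $p,p_1,p_2$ lie in $(1,\infty)$. We write $1/p+1/p'=1$ and $p^*=\max(p,p')$. The spaces $L^p=L^p(R^n)$ are real, $\mathcal S$ is the Schwartz class, and $f\otimes\psi$ is the operator $u\mapsto\langle u,\psi\rangle f$. The matrices $A_i$ are always nonsingular. For an operator $K$ on $L^p$,
$$E_N(K)=\inf\{\|K-S\|_{p\to p}: S\text{ has the form (1.1)}\},\qquad E_0(K)=\|K\|.$$

On a Lie group $G$ we identify a function $k$ with the measure $k(\gamma)d\gamma$. For a finite measure $\mu$ we put $\rho(\mu)=\int\rho(\gamma)\,d\mu(\gamma)$ and
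$$\|\mu\|_*=\sup_\rho\|\rho(\mu)\|,$$
where $\rho$ runs over the continuous unitary representations of $G$. This is a norm. It is submultiplicative under convolution and does not exceed the total variation $\|\mu\|$.

## 2 Approximating Integrals on Groups

In this section $G$ is a connected Lie group of positive dimension whose Lie algebra satisfies $\mathfrak g=[\mathfrak g,\mathfrak g]$. Such a group is unimodular.

**Theorem 2.1** *Let $\Omega\subset G$ be compact and $\eta>0$. There are constants $C,m$ with the following property. For each $N\ge1$ there exist $\gamma_1,\dots,\gamma_N\in G$ and $w_i\ge0$ with $\sum w_i\le C$, such that*
$$\Big\|\int_Gk(\gamma)\rho(\gamma)\,d\gamma-\sum_{i=1}^Nw_ik(\gamma_i)\rho(\gamma_i)\Big\|\le C\|k\|_{C^m}N^{-1/2+\eta}\tag{2.1}$$
*for all smooth $k$ supported in $\Omega$ and all unitary representations $\rho$.*

*Conversely, $\|k-\mu\|_*\ge\|k\|_*/(1+\sqrt N)$ for every $k\in C_c^\infty(G)$ and every measure $\mu$ supported on $N$ points.*

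The proof rests on three lemmas.

**Lemma 2.2** *For each compact $\Omega\subset G$ there are $C,m$ such that $\|h\mu\|_*\le C\|h\|_{C^m}\|\mu\|_*$ for all finite measures $\mu$ and all smooth $h$ supported in $\Omega$.*

**Proof** The space $C_c^\infty(G)$ is contained in the Fourier algebra of $G$ [16]. By the closed graph theorem we can therefore write $h(\gamma)=\langle\lambda(\gamma)\xi,\zeta\rangle$, where $\lambda$ is the regular representation and $\|\xi\|\|\zeta\|\le C\|h\|_{C^m}$. The assertion follows from
$$\langle\rho(h\mu)v,w\rangle=\langle(\lambda\otimes\rho)(\mu)(\xi\otimes v),\zeta\otimes w\rangle,$$
where $\otimes$ is here the Hilbert tensor product. ∎

We need two known spectral estimates. Let $q\equiv1\pmod4$ be prime.

* For $H=SL_2(R)$, let $\Gamma=SL_2(Z)$, and let $M_q$ be the set of integer matrices of determinant $q$, divided by $\sqrt q$.
* For $H=SO(3)$, let $\Gamma=\{e\}$, and let $M_q$ be the set of $q+1$ rotations constructed in [10].

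In both cases $M_q$ consists of $q+1$ cosets $\Gamma a$. Give $\Gamma\backslash H$ volume one and put $T_qf(\Gamma x)=(q+1)^{-1}\sum_{\Gamma a\subset M_q}f(\Gamma ax)$. Then
$$\Big\|T_qf-\int f\Big\|_2\le Cq^{-1/4}\|f\|_2,\qquad f\in L^2(\Gamma\backslash H).\tag{2.2}$$
See [14, 15] for the first case. For the second see [10], and recall that every irreducible representation of $SO(3)$ occurs in $L^2(S^2)$. The estimate extends coordinatewise to functions with values in a Hilbert space.

**Lemma 2.3** *There are a probability density $k_0\in C_c^\infty(G)$, a compact set $\Omega_0$ and an integer $d$ such that, for each large prime $\ell$, some map $F:\mathbb F_\ell^d\to\Omega_0$ satisfies*
$$\Big\|\ell^{-d}\sum_v\delta_{F(v)}-k_0\Big\|_*\le C/\ell.\tag{2.3}$$

**Proof** We first transfer (2.2) to arbitrary representations by the usual induction argument. Let $\iota$ be a local homomorphism from one of the two groups $H$ into $G$. Take a small neighbourhood $U$ of $e$ which injects into $\Gamma\backslash H$ and satisfies $\iota(yx^{-1})=\iota(y)\iota(x)^{-1}$ for $x,y\in U$. Let $\varphi\in C_c^\infty(U)$ be a probability density, and put $\psi(a)=\int\varphi(ax)\varphi(x)dx$.

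For a vector $v$ in the space of $\rho$, define $f_v(\Gamma x)=\varphi(x)\rho(\iota x)^{-1}v$ for $x\in U$, and $f_v=0$ elsewhere. Then $\|f_v\|_2=\|\varphi\|_2\|v\|$, and
$$\langle f_v,T_qf_w\rangle=\frac1{q+1}\sum_{a\in M_q}\psi(a)\langle\rho(\iota a)v,w\rangle,\qquad
\Big\langle\int f_v,\int f_w\Big\rangle=\int_H\psi(a)\langle\rho(\iota a)v,w\rangle\,da.$$
By (2.2), the positive measure $\nu_q=(q+1)^{-1}\sum_{a\in M_q}\psi(a)\delta_{\iota a}$ satisfies
$$\|\nu_q-\iota_*\psi\|_*\le Cq^{-1/4}.\tag{2.4}$$
It has $O(q)$ atoms, since each coset meets the support of $\psi$ in a bounded number of points.

The span $\mathfrak i$ of all subalgebras of $\mathfrak g$ isomorphic to $\mathfrak{sl}_2(R)$ or $\mathfrak{so}(3)$ is Ad-invariant, so it is an ideal. Every real simple Lie algebra contains such a subalgebra, so $\mathfrak i$ contains a Levi subalgebra. Hence $\mathfrak g/\mathfrak i$ is both solvable and perfect, and $\mathfrak i=\mathfrak g$.

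Thus there are local homomorphisms $\iota_1,\dots,\iota_j$ for which $(x_1,\dots,x_j)\mapsto\iota_1(x_1)\cdots\iota_j(x_j)$ is a submersion near the identity. If the neighbourhoods $U$ are small, the convolution $k_0$ of the $j$ measures $\iota_*\psi$ is a smooth compactly supported density. The convolution of the corresponding measures $\nu_q$ has $O(q^j)$ atoms in a fixed compact set. By (2.4) it lies within $Cq^{-1/4}$ of $k_0$, and the trivial representation shows that its mass is $1+O(q^{-1/4})$.

Choose $q\in[\ell^4,2\ell^4]$ and $d=4j+1$. Normalize this measure, and round it to a probability measure whose masses are multiples of $\ell^{-d}$. These steps cost $O(1/\ell)$ in total variation and give (2.3). ∎

The next lemma improves the exponent. It uses the wide replacement walk of Ben-Aroya and Ta-Shma [21], applied as in [12, 13].

**Lemma 2.4** *Fix integers $s,t\ge3$ with $\alpha=(t-2t/s-1)/2>0$. For each large prime $\ell$ there are a probability measure $\mu_\ell$ supported on at most $\ell^{d+2s+t}$ points and a real function $\kappa_\ell$ such that*

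1. *$\|\mu_\ell-\kappa_\ell\|_*\le C\ell^{-\alpha}$;*
2. *the $\kappa_\ell$ are supported in a fixed compact set and bounded in every $C^m$;*
3. *$\kappa_\ell\to k_0^{*t}$ uniformly as $\ell\to\infty$.*

**Proof** Constants may depend on $s$ and $t$, but not on $\ell$. Put $m_j(h)=(h,h^2,\dots,h^j)\in\mathbb F_\ell^j$. By Weil's bound [17], if $\ell>j$ and $\chi$ is a nontrivial additive character of $\mathbb F_\ell^j$, then
$$|\mathbb E_{h\in\mathbb F_\ell}\chi(m_j(h))|\le j\ell^{-1/2}.\tag{2.5}$$
Let $Y=\mathbb F_\ell^2$, $a(h,h')=m_d(h)+m_d(h')$ and $\Lambda=\mathbb F_\ell^d\times Y^s$. Define matrices indexed by $\Lambda$ through their action on functions:
$$Rf(v,y_1,\dots,y_s)=f(v+a(y_1),y_2,\dots,y_s,y_1),\qquad Bf(v,y)=\mathbb E_hf(v,y+m_{2s}(h)).$$
The matrix $R$ is a permutation. Let $\Pi$ average over $y$, let $J$ average over all of $\Lambda$, and put $Q=\Pi R\Pi$ and $E=B-\Pi$. By (2.5), the norms on $\ell^2(\Lambda)$ satisfy
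$$\|E\|\le2s\ell^{-1/2},\qquad\|Q-J\|\le d^2\ell^{-1}.\tag{2.6}$$

We work with matrices $X$ whose entries are real measures on $G$, multiplied by convolution. Scalars stand for multiples of $\delta_e$. Let $\|X\|_*$ be the supremum over $\rho$ of the Hilbert space norm of the block matrix $(\rho(X_{\omega\omega'}))$, and put
$$|X|=\max_\omega\sum_{\omega'}\|X_{\omega\omega'}\|,\qquad\langle X\rangle=|\Lambda|^{-1}\sum_{\omega,\omega'}X_{\omega\omega'}.$$
Both norms are submultiplicative. Also $\|\langle X\rangle\|_*\le\|X\|_*$, $\|\langle X\rangle\|\le|X|$ and $JXJ=\langle X\rangle J$.

Let $D$ be the diagonal matrix with entry $\delta_{F(v)}$ at $(v,y)$. It commutes with $\Pi$. Set
$$L=DRB,\qquad\mu_\ell=\langle L^t\rangle=\langle\Pi L^t\Pi\rangle.$$
Thus $\mu_\ell$ is the law of $F(v_0)\cdots F(v_{t-1})$, where $(v_i,y^i)$ is the Markov chain with transition matrix $RB$ and uniform starting point. There are $\ell^{d+2s}$ starting points and $\ell$ choices of $h$ at each step. This gives the bound on the support.

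Fix $v_0$ and all the choices of $h$. For $0\le i<s$, the first coordinate of $y^i$ equals $y^0_{i+1}$ plus a constant. These $s$ coordinates are therefore independent and uniform on $Y$. Consequently
$$\Pi L^j\Pi=(DQ)^j,\qquad1\le j\le s.\tag{2.7}$$
Now put $X_j=\Pi DR(EDR)^{j-1}\Pi$. Then $X_1=DQ$ and $\|X_j\|_*\le C\ell^{-(j-1)/2}$ for $j\le t$. Using $B\Pi=\Pi$ and expanding the remaining factors $B=\Pi+E$, we obtain
$$\Pi L^j\Pi=\sum_{i\ge1}\ \sum_{j_1+\dots+j_i=j}X_{j_1}\cdots X_{j_i}.\tag{2.8}$$
Comparison with (2.7) shows by induction that $X_2=\dots=X_s=0$. Moreover, (2.3) and (2.6) give
$$X_1^2=DQDQ=D(k_0J)+X',\qquad\|X'\|_*\le C/\ell,\quad|X'|\le2.\tag{2.9}$$

Consider a nonzero product in (2.8) with $j=t$. It has $b\le t/s$ factors of index greater than $s$, and its other factors form at most $b+1$ runs of $X_1$. In each run, group consecutive factors in pairs, leaving at most one unpaired. Substitute (2.9) for every pair and expand. The term in which all pairs become $X'$ has $\|\cdot\|_*$-norm at most
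$$C\ell^{-(t-2b-1)/2}\le C\ell^{-\alpha}.$$
Every other term has the form $Z_1(k_0J)Z_2$, where $|Z_1|,|Z_2|\le C$ and all entries are supported in a fixed compact set. Its contribution to $\mu_\ell$ is
$$\langle Z_1\rangle*k_0*\langle Z_2\rangle.$$
This is a smooth function whose support and derivatives are bounded independently of $\ell$. Let $\kappa_\ell$ be the sum of these contributions. The total number of terms is at most $4^t$, so (1) and (2) hold.

Finally, (2.3) and (2.6) allow us to replace $B$ by $\Pi$, then $Q$ by $J$, and then $\langle D\rangle$ by $k_0$, with errors tending to zero. Thus $\|\mu_\ell-k_0^{*t}\|_*\to0$, and by (1) also $\|\kappa_\ell-k_0^{*t}\|_*\to0$. Assertion (2) and the Arzelà–Ascoli theorem give (3). ∎

**Proof of Theorem 2.1** We may assume $\eta<1/2$. Choose first $s$ and then $t$ so large that $\alpha/(d+2s+t)>1/2-\eta$. By Lemma 2.4 there are a nonempty open set $O$ and $c>0$ such that $\kappa_\ell\ge c$ on $O$ for all large $\ell$.

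Cover $\Omega$ by finitely many translates $g_iO$, and take nonnegative $\chi_i\in C_c^\infty(g_iO)$ whose sum is 1 on $\Omega$. The functions $h_i(\gamma)=\chi_i(\gamma)/\kappa_\ell(g_i^{-1}\gamma)$ are nonnegative and bounded in every $C^m$, uniformly in $\ell$. Hence
$$w=\sum_ih_i\cdot(\delta_{g_i}*\mu_\ell)$$
is a positive measure of bounded mass with $O(\ell^{d+2s+t})$ atoms. For $k$ supported in $\Omega$,
$$kw-k=\sum_ikh_i\cdot\big(\delta_{g_i}*(\mu_\ell-\kappa_\ell)\big).$$
Lemmas 2.2 and 2.4 give $\|kw-k\|_*\le C\|k\|_{C^m}\ell^{-\alpha}$. For large $N$, Bertrand's postulate provides $\ell\asymp N^{1/(d+2s+t)}$ for which $w$ has at most $N$ atoms. For the remaining $N$ take $w=0$ and enlarge $C$. This proves (2.1).

For the converse, let $\mu=\sum c_i\delta_{\gamma_i}$ with distinct $\gamma_i$, and let $\epsilon=\|k-\mu\|_*$. Let $\xi_j$ be $L^2$-normalized indicators of neighbourhoods shrinking to $e$. Then $\|\mu*\xi_j\|_2\to\|c\|_2$, while $\|k*\xi_j\|_2\le\|k\|_2\|\xi_j\|_1\to0$. So $\|c\|_2\le\epsilon$, and
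$$\|k\|_*\le\epsilon+\|c\|_1\le(1+\sqrt N)\epsilon.\qquad∎$$

## 3 Approximating Functions and Linear Operators

**Theorem 3.1** *Let $n\ge2$, $1<p<\infty$, and let $K$ be a compact operator on $L^p(R^n)$. Then $E_N(K)\to0$, and*
$$E_N(K)\ge\frac{\|K\|}{1+N^{1/p^*}}.\tag{3.1}$$
*If $K$ has a kernel in $\mathcal S(R^{2n})$, then for every $\eta>0$*
$$E_N(K)\le C(K,p,\eta)\,N^{-1/p^*+\eta}.\tag{3.2}$$

Fix $0<\beta<1/p^*$ and write $[K]=\sup_{N\ge0}(N+1)^\beta E_N(K)$. This quantity does not change when $K$ is multiplied on either side by an isometry
$$u\mapsto|\det A|^{1/p}u(Ax+b).\tag{3.3}$$

**Lemma 3.2** *If $\sum_\nu[K_\nu]^{1/2}<\infty$, then $\sum K_\nu$ converges in norm and $[\sum K_\nu]^{1/2}\le\sum[K_\nu]^{1/2}$.*

**Proof** Convergence follows from $\|K_\nu\|\le[K_\nu]$. Put $a_\nu=[K_\nu]^{1/2}$. We may assume $a_\nu>0$ and $\sum a_\nu=1$. The integers $N_\nu=\lceil(N+1)a_\nu\rceil-1$ have sum at most $N$. Therefore
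$$E_N\Big(\sum K_\nu\Big)\le\sum E_{N_\nu}(K_\nu)\le(N+1)^{-\beta}\sum a_\nu^{2-\beta}\le(N+1)^{-\beta}.\qquad∎$$

Choose $\phi\in\mathcal S$ such that $\hat\phi$ is real, even and supported in $Z_0=\{1/16\le|\xi|\le1/4\}$, and $\sum_{j\in Z}\hat\phi(2^j\xi)^2=1$ for $\xi\ne0$.

**Lemma 3.3** *If $n\ge2$, then $[\phi\otimes\phi]<\infty$.*

**Proof** The group $G$ of maps $x\mapsto Ax+b$ with $\det A=1$ satisfies the assumptions of Section 2. For a real function $k$ on $G$ put
$$K_ku(x)=\iint k(A,b)u(Ax+b)\,dA\,db.$$
Let $k$ be smooth and supported in a fixed compact set. Apply Theorem 2.1 to $k(\gamma^{-1})$ and $\rho(\gamma)u=u\circ\gamma^{-1}$. We obtain a sum $S$ of the form (1.1) such that $K_k-S$ has norm at most $C\|k\|_{C^m}N^{-1/2+\eta}$ on $L^2$, and at most $C\|k\|_\infty$ on $L^1$ and $L^\infty$. Choose $\eta$ with $(1-2\eta)/p^*\ge\beta$. The Riesz–Thorin theorem gives
$$[K_k]\le C\|k\|_{C^m}.\tag{3.4}$$

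Next we write $\phi\otimes\phi$ in the form $K_k$. Since $n\ge2$, the map $(A,\xi)\mapsto(A^T\xi,\xi)$ is a submersion of $SL_n(R)\times(R^n\setminus0)$ onto $(R^n\setminus0)^2$. Take a nonnegative $\chi\in C_c^\infty(SL_n(R))$ which is positive on a sufficiently large compact set. The image of $\chi(A)dA$ under $A\mapsto A^T\xi$ then has a density $W(\zeta,\xi)$ which is jointly smooth on $(R^n\setminus0)^2$ and positive on $Z_0\times Z_0$. Thus
$$M(A,\xi)=\chi(A)\,\frac{\hat\phi(A^T\xi)\hat\phi(\xi)}{W(A^T\xi,\xi)}$$
is smooth and compactly supported, and
$$\int M(A,\xi)e^{2\pi i\xi\cdot Ax}dA=\hat\phi(\xi)\phi(x).$$
Let $k(A,b)=\mathrm{Re}\int M(A,\xi)e^{-2\pi i\xi\cdot b}d\xi$. Fourier inversion gives $K_ku=\langle u,\phi\rangle\phi$ for real $u\in\mathcal S$, and hence for all $u\in L^p$.

The function $k$ has compact support in $A$, and all its derivatives decrease rapidly in $b$. Take a real $\theta\in C_c^\infty(R^n)$ whose integer translates sum to 1, and put $k_z(A,b)=k(A,b+z)\theta(b)$. Then
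$$K_ku=\sum_{z\in Z^n}K_{k_z}\big(u(\cdot+z)\big).$$
The $k_z$ are supported in one compact set, and $\sum\|k_z\|_{C^m}^{1/2}<\infty$. Now apply (3.4) and Lemma 3.2. ∎

**Proof of Theorem 3.1** The functions $\phi_{jz}(x)=2^{jn/2}\phi(2^jx-z)$, $j\in Z$, $z\in Z^n$, form a Parseval frame of $L^2$ [18]. Expanding a Schwartz kernel in the product frame gives
$$K=\sum\langle K\phi_{j'z'},\phi_{jz}\rangle\,\phi_{jz}\otimes\phi_{j'z'}.$$
Each term equals $a\,U(\phi\otimes\phi)U'$, where $U,U'$ are isometries (3.3) and
$$a=2^{jn(1/2-1/p)}\,2^{j'n(1/2-1/p')}\langle K\phi_{j'z'},\phi_{jz}\rangle.$$
The decay and smoothness of the kernel, together with the vanishing of all moments of $\phi$, give $|a|\le C_M\,\omega_p(j,z)\,\omega_{p'}(j',z')$ for every $M$. Here
$$\omega_p(j,z)=\begin{cases}2^{jn/p'}(1+|z|)^{-M},&j\le0,\\2^{-jM}(1+2^{-j}|z|)^{-M},&j>0.\end{cases}$$
Taking $M>2n$, we get $\sum|a|^{1/2}<\infty$. Lemmas 3.2 and 3.3 show that $[K]<\infty$ for every $\beta<1/p^*$, which is (3.2).

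Every compact operator on $L^p$ is a norm limit of finite sums of operators $f\otimes\psi$ with $f,\psi\in\mathcal S$. Hence $E_N(K)\to0$ for all compact $K$.

To prove (3.1), write $S=\sum c_iU_i$, where the $U_i$ are isometries (3.3) given by distinct affine maps. Put $\epsilon=\|K-S\|$. Choose a point whose preimages under these maps are distinct, and let $u_j$ be $L^p$-normalized indicators of balls shrinking to it. Then $u_j\to0$ weakly, so $\|Ku_j\|_p\to0$, whereas $\|Su_j\|_p\to\|c\|_p$. Hence $\|c\|_p\le\epsilon$. The same argument for the adjoints gives $\|c\|_{p'}\le\epsilon$. By Hölder's inequality,
$$\|K\|\le\epsilon+\|c\|_1\le(1+N^{1/p^*})\epsilon.\qquad∎$$

We can now remove the dependence on the activation function from [1, Theorem 2.6]. Since a network is linear in $g$, a normalization of $g$ is unavoidable. We use $\langle g,\psi\rangle=1$ for an arbitrary fixed $\psi$.

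**Theorem 3.4** *Let $n\ge2$, let $V\subset L^p(R^n)$ be compact, $\psi\in L^{p'}$ and $\epsilon>0$. There are $N$, $A_i$, $b_i$ and bounded linear functionals $c_i$ such that*
$$\Big\|\langle g,\psi\rangle f-\sum_{i=1}^Nc_i(f)\,g(A_ix+b_i)\Big\|_p\le\epsilon\|g\|_p$$
*for all $f\in V$ and all $g\in L^p$. If $V=\{f\}$ and $f,\psi$ are nonzero Schwartz functions, the least possible $N$ is $\epsilon^{-p^*+o(1)}$ as $\epsilon\to0$.*

**Proof** Choose a finite rank operator $f\mapsto\sum_j\lambda_j(f)f_j$ which is uniformly close to the identity on $V$. By Theorem 3.1, approximate each $f_j\otimes\psi$ by a sum $S_j$ of the form (1.1). The $\lambda_j$ are bounded on $V$, so $\sum_j\lambda_j(f)S_jg$ has the required property when these errors are small. The last assertion is (3.1) and (3.2) for $K=f\otimes\psi$. ∎

## 4 Approximating Nonlinear Operators

Let $\mathcal B$ be the closed unit ball of $L^{p_1}(R^n)$. It is compact and metrizable in the weak topology. We call $T:\mathcal B\to L^{p_2}(R^n)$ *completely continuous* if it is continuous from the weak topology to the norm topology. By Dugundji's extension theorem, every continuous operator on a norm compact subset of $\mathcal B$, as considered in [1], has such an extension.

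A *network with $N$ substitutions* is an operator
$$\mathcal Nu(x)=\Phi\big(x,u(A_1x+b_1),\dots,u(A_Nx+b_N)\big),\tag{4.1}$$
where $\Phi$ is a Borel function. Its error is $\sup_{u\in\mathcal B}\|Tu-\mathcal Nu\|_{p_2}$, and $e_N(T)$ denotes the infimum of these errors. We first show that one hidden layer with constant weights is enough for convergence.

**Theorem 4.1** *Let $n\ge2$, let $T$ be completely continuous and $\epsilon>0$. There are finitely many $A_i,b_i$ and real numbers $c_k,\lambda_{ki},\theta_k$ such that for all $u\in\mathcal B$*
$$\Big\|Tu-T0-\sum_kc_k\Big(\sum_i\lambda_{ki}\,u(A_ix+b_i)+\theta_k\Big)_+\Big\|_{p_2}<\epsilon.$$

**Proof** Since $T(\mathcal B)$ is compact, $T-T0$ is a uniform limit of finite sums $\sum F_j(u)f_j$, where each $F_j$ is weakly continuous and $F_j(0)=0$. By the Stone–Weierstrass theorem, $F_j$ is a uniform limit of linear combinations of the functionals $\cos(\langle u,\psi\rangle+\theta)-\cos\theta$ with $\psi\in L^{p_1'}$. It therefore suffices to treat
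$$Tu=\sigma(\langle u,\psi\rangle)f,$$
where $\sigma$ is continuous, piecewise linear, compactly supported and zero near the origin.

Let $I$ be the unit cube. By Theorem 3.1, choose a sum $S_2$ of the form (1.1) close to $f\otimes1_I$ on $L^{p_2}$, and then a sum $S_1$ within $\delta$ of $1_I\otimes\psi$ on $L^{p_1}$. The function
$$\sigma(S_1u)-\sigma(\langle u,\psi\rangle)1_I$$
is uniformly bounded and has $L^{p_1}$-norm $O(\delta)$. For small $\delta$ it is supported on a set of measure at most 2, by Chebyshev's inequality and the vanishing of $\sigma$ near 0. Hence it tends to zero in $L^{p_2}$ as $\delta\to0$, uniformly on $\mathcal B$.

So $S_2\sigma(S_1u)$ approximates $Tu$ uniformly. It has the stated form, because substitutions commute with $\sigma$, and $\sigma$ is a finite combination of functions $(t+\theta)_+$. ∎

We call $T$ *regular* if
$$Tu(x)=\Psi\Big(x,\int u(y)\psi(y)\,dy\Big),$$
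where $\psi$ takes values in a separable Hilbert space, $\psi$ and $\Psi$ are Borel, and for some strictly positive $\chi\in\mathcal S$
$$\|\psi(x)\|\le\chi(x)^2,\qquad|\Psi(x,0)|\le\chi(x)^2,\qquad|\Psi(x,a)-\Psi(x,a')|\le\chi(x)^2\|a-a'\|.$$
Regular operators are completely continuous, since $u\mapsto\int u\psi$ is compact. Examples are the cascades $K_2\circ F\circ K_1$ of system identification, where $K_1,K_2$ have bounded compactly supported kernels and $F$ is any Lipschitz map of $L^2$ into itself.

**Theorem 4.2** *Let $n\ge2$ and $r=\max(2,p_1',p_2)$.*

1. *If $T$ is regular, then for every $\eta>0$ there is $C$ with $e_N(T)\le CN^{-1/r+\eta}$ for all $N\ge1$.*
2. *If $T$ is completely continuous and not constant, there is $c>0$ with $e_N(T)\ge cN^{-1/r}$ for all $N\ge1$.*

For $p_1=p_2=p$ we have $r=p^*$. Thus neither variable coefficients nor nonlinearity can improve the exponent in Theorem 3.1.

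**Proof of (1)** By Theorem 3.1 there is a sum $S$ of the form (1.1) with
$$\|S-\chi\otimes\chi\|_{2\to2}\le\delta:=CN^{-1/2+\eta}.$$
The same bound holds for functions with values in a Hilbert space.

Put $p_0=\min(p_1,2)$. Split $u\in\mathcal B$ into $u_0=u1_{\{|u|\le1\}}$ and $u_j=u1_{\{2^{j-1}<|u|\le2^j\}}$ for $j\ge1$. Let $v_j=u_j\psi/\chi$ and $a_j=\int u_j\psi$. For $j\ge1$ the set where $u_j\neq0$ has measure at most $2^{-(j-1)p_0}$. Hence, with $C_0$ independent of $u$ and $j\ge0$,
$$\|a_j\|\le C_02^{j(1-p_0)},\qquad\|v_j\|_2\le C_02^{j(1-p_0/2)}.$$
Let $\tilde a_j(x)$ be the point nearest to $Sv_j(x)/\chi(x)$ in the closed ball of radius $C_02^{j(1-p_0)}$ about 0. Put $d_j(x)=\chi(x)\|\tilde a_j(x)-a_j\|$. The nearest point map is a contraction fixing $a_j$, so
$$\|d_j\|_2\le C\delta\,2^{j(1-p_0/2)},\qquad\|d_j\|_\infty\le C2^{j(1-p_0)}.$$
Since $r\ge2$ and $r'\le p_0$, it follows that
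$$\|d_j\|_r\le\|d_j\|_2^{2/r}\|d_j\|_\infty^{1-2/r}\le C\delta^{2/r}2^{j(1-p_0/r')}\le C\delta^{2/r}.$$

Take $j_0=O(\log 2N)$ with $2^{j_0(1-p_0)}\le1/N$, and define
$$\mathcal Nu(x)=\Psi\Big(x,\sum_{j\le j_0}\tilde a_j(x)\Big).$$
This has the form (4.1), with the $N$ substitutions of $S$. Moreover
$$|Tu-\mathcal Nu|\le\chi\sum_{j\le j_0}d_j+C\chi^2/N.$$
As $p_2\le r$ and $\chi\in\mathcal S$, Hölder's inequality bounds the error by $C\delta^{2/r}\log2N+C/N$. Since $\eta$ is arbitrary, (1) follows.

**Proof of (2)** Choose $v\in C_c(R^n)$ with $\|v\|_{p_1}<1$ and $\Delta=\|Tv-T0\|_{p_2}>0$. Let $\mathcal N$ be a network (4.1) with finite error $\epsilon$, and write $\gamma_ix=A_ix+b_i$.

*The case $r=p_2$.* Choose $0<c_0<1$ such that $\|Tu-T0\|_{p_2}\ge\Delta/2$ whenever $u\in\mathcal B$ and $\|u-v\|_{p_1}^{p_1}\le c_0$. Let $I_h$ be the set of $x$ for which the fractional part of $x_1/h$ is less than $c_0/N$. As $h\to0$, the indicators of $I_h$ and of each $\gamma_iI_h$ tend weak* to $c_0/N$.

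Let $v_h$ be zero on $\bigcup_i\gamma_iI_h$ and equal to $v$ elsewhere. Then $\limsup\|v_h-v\|_{p_1}^{p_1}\le c_0$. Along a sequence, $v_h$ tends weakly to some $u\in\mathcal B$ with $\|u-v\|_{p_1}^{p_1}\le c_0$, and then $Tv_h\to Tu$ in norm.

On $I_h$ we have $\mathcal Nv_h=\mathcal N0$, so $\|(Tv_h-T0)1_{I_h}\|_{p_2}\le2\epsilon$. In the limit,
$$2\epsilon\ge(c_0/N)^{1/p_2}\|Tu-T0\|_{p_2}\ge(c_0/N)^{1/p_2}\Delta/2.$$

*The cases $r=p_1'$ and $r=2$.* We adapt Bakhvalov's method for Monte Carlo lower bounds; see [19]. Fix $\theta>0$ with $(1+\theta)\|v\|_{p_1}<1$, and put $\delta=1/\lceil\theta^{-1}(2N)^{1/r}\rceil$. By the triangle inequality there is $t\in\{0,\delta,\dots,1-\delta\}$ such that
$$f_0=T(tv),\qquad f_1=T((t+\delta)v),\qquad f=|f_1-f_0|/2$$
satisfy $\|f\|_{p_2}\ge\delta\Delta/2$. Define laws $\nu_0,\nu_1$ with means $t$ and $t+\delta$ as follows.

* If $r=p_1'$, then $\nu_0$ is concentrated at $t$. The law $\nu_1$ gives mass $1/(2N)$ to $t+2N\delta$ and the rest to $t$.
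* If $r=2>p_1'$, then $\nu_0$ gives masses $1/2$ to $t\pm\theta$, and $\nu_1$ gives these points masses $(1\pm\delta/\theta)/2$.

Both laws have $p_1$-th absolute moment at most $(1+\theta)^{p_1}$. Under their $N$-fold products, the probabilities of any event differ by at most $1/2$. In the first case this is a union bound. In the second, the Cauchy–Schwarz inequality bounds the difference by
$$\tfrac12\big((1+\delta^2/\theta^2)^N-1\big)^{1/2}\le\tfrac12.$$

Divide $R^n$ into cubes of side $h$. For $i=0,1$, let $U_i$ be obtained by multiplying $v$ on each cube by an independent random variable of law $\nu_i$. For $w\in L^1$, the sum over the cubes of $(\int_{\rm cube}|w|)^2$ tends to zero with $h$. Chebyshev's inequality therefore shows that $U_i\in\mathcal B$ with probability tending to 1, and that $U_i\to(t+i\delta)v$ weakly in probability. Thus $\|\mathcal NU_i-f_i\|_{p_2}\le\epsilon+o(1)$ with probability tending to 1, and
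$$\limsup_{h\to0}\ \mathbb E\int\min(|\mathcal NU_i-f_i|,f)^{p_2}\le\epsilon^{p_2}.\tag{4.2}$$

For fixed $x$, the value $\mathcal NU_i(x)$ is a function of at most $N$ of the random variables, and this function is the same for $i=0,1$. The open intervals of radius $f(x)$ about $f_0(x)$ and $f_1(x)$ are disjoint. Hence
$$\sum_{i=0}^1\mathbb P\big(|\mathcal NU_i(x)-f_i(x)|\ge f(x)\big)\ge\tfrac12.$$
Multiplying by $f(x)^{p_2}$, integrating and using (4.2), we get $2\epsilon^{p_2}\ge\frac12\|f\|_{p_2}^{p_2}$. So $\epsilon\ge\delta\Delta/8\ge cN^{-1/r}$. ∎

Finally we show that the diagonal dilations of [1, 2] cannot give any of the approximation theorems in Sections 3 and 4. In particular, the assumption $n\ge2$ is necessary.

**Theorem 4.3** *Let $n\ge1$ and let $T$ be completely continuous. Every network (4.1) with diagonal matrices $A_i$ has error at least $\frac14\sup_{u\in\mathcal B}\|Tu-T0\|_{p_2}$.*

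**Proof** The maps $\gamma_ix=A_ix+b_i$ generate a countable solvable group. By [20], the orbit relation of a nonsingular action of such a group is, off a null set, an increasing union of Borel equivalence relations $\mathcal R_k$ with finite classes.

The $\mathcal R_k$-invariant sets form a nonatomic $\sigma$-algebra. By Lyapunov's convexity theorem, one of them, $I_k$, bisects the integrals of the first $k$ members of a fixed dense sequence in $L^1$. Thus $1_{I_k}\to1/2$ weak*. For almost every $x$ and all large $k$, the points $x,\gamma_1x,\dots,\gamma_Nx$ lie either all in $I_k$ or all outside it.

Let $u\in\mathcal B$, $u_k=u1_{I_k}$ and $u_k'=u-u_k$. Both sequences tend weakly to $u/2$, so $\|Tu_k-Tu_k'\|_{p_2}\to0$. For almost every $x$ and all large $k$,
$$|\mathcal Nu_k(x)-\mathcal Nu_k'(x)|=|\mathcal Nu(x)-\mathcal N0(x)|.$$
If $\epsilon$ is the error of $\mathcal N$, Fatou's lemma gives $\|\mathcal Nu-\mathcal N0\|_{p_2}\le2\epsilon$. Hence $\|Tu-T0\|_{p_2}\le4\epsilon$. ∎

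We do not know whether the factor $N^\eta$ can be removed from Theorems 2.1, 3.1 and 4.2.
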